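\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sdp}{sdp}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{Approximating quantum optimal transport in almost linear time}
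\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At a fixed accuracy, the classical optimal transport problem can be solved in time nearly linear in the size of the cost matrix. We prove a quantum counterpart of this fact. Consider $d\ge2$ density matrices of order $n$ and a Hermitian cost $C$ of order $N=n^d$ with $\|C\|_2\le1$. We give a randomized algorithm that finds an exact coupling and dual potentials with duality gap at most $\delta$. With fast rectangular matrix multiplication it needs $N^{2+o(1)}\delta^{-5}$ arithmetic operations, up to logarithms. For negative semidefinite $C$ and positive definite marginals the error can be made relative, at the price of a factor polylogarithmic in the inverse of the least eigenvalue of the marginals. For two marginals with bounded condition numbers, $\tO(\delta^{-4})$ products of $C$ with vectors and $\tO(n^3\delta^{-5})$ further operations suffice. The same bounds hold for approximating, with relative error $\delta$, the semidefinite program of the noncommutative Grothendieck inequality. The main tool is a quantum Sinkhorn type step that has a closed form.
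\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{Nearly linear time for classical optimal transport}
The discrete $d$-partite optimal transport problem asks for a nonnegative $n\times\cdots\times n$ tensor that has prescribed marginals and minimizes a linear cost. Cuturi \cite{Cut13} proposed to add an entropy term and to solve the resulting problem by Sinkhorn's rescaling. Altschuler, Weed and Rigollet \cite{AWR17} proved that for $d=2$, a bounded cost and a fixed additive error, this takes time nearly linear in the number of entries of the cost. See \cite{Fri20,LHCJ22} for $d>2$. For the related problem of finding a matching of maximum weight, Duan and Pettie \cite{DP14} reach a fixed \emph{relative} error in linear time, whatever the range of the weights. In this paper we obtain quantum analogs of both kinds of guarantee.

\subsection{Quantum optimal transport and its known algorithms}
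Let $\rH_n\supset\rH_{n,+,1}\supset\rH_{n,++,1}$ denote the Hermitian matrices, the density matrices and the positive definite density matrices of order $n$. We write $\langle A,B\rangle=\tr A^*B$, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Fix $n,d\ge2$, put $N=n^d$ and $[d]=\{1,\ldots,d\}$, and identify $\C^N$ with $\otimes^d\C^n$. For $R=(\rho_1,\ldots,\rho_d)\in\rH_{n,+,1}^d$ the set of couplings is
\[
\Gamma(R)=\{\rho\in\rH_N:\ \rho\succeq0,\ \tr_{\hat i}\rho=\rho_i,\ i\in[d]\},
\]
where $\tr_{\hat i}$ traces out all modes but the $i$-th. The quantum optimal transport problem with cost $C\in\rH_N$ is \cite{GMP16,DPT21,CEFZ23}
\begin{equation}\label{qot}
\kappa(C,R)=\min_{\rho\in\Gamma(R)}\tr C\rho .
\end{equation}
For $X\in\C^{n\times n}$ let $X^{[i]}=I^{\otimes(i-1)}\otimes X\otimes I^{\otimes(d-i)}$. For a tuple of \emph{potentials} $\bX=(X_1,\ldots,X_d)\in\rH_n^d$ let
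\[
D(\bX)=\sum_{i=1}^dX_i^{[i]},\qquad \ell(\bX)=\sum_{i=1}^d\tr\rho_iX_i .
\]
Every coupling satisfies $\tr D(\bX)\rho=\ell(\bX)$. Hence
\begin{equation}\label{weak}
D(\bU)\preceq C\ \Rightarrow\ \ell(\bU)\le\kappa(C,R).
\end{equation}

The cost has $N^2$ entries, so linear time now means $O(N^2)$. The entropic relaxation of \eqref{qot} and other convex relaxations are studied in \cite{FGP23,CGMPP26}. The entropic Sinkhorn step involves the exponential of an $N\times N$ matrix, and in general it is defined only implicitly; see also \cite[Appendix C.1]{Pey26}. This led Friedland \cite{Fri25} to the barrier relaxation by $-\varepsilon\log\det\rho$, whose minimizer has the form $\varepsilon(C-D(\bU))^{-1}$. For positive definite marginals he showed that the interior point method for the dual problem needs $O(N^{7/2})$ flops, times a logarithmic factor. There are faster interior point methods for general semidefinite programs \cite{JKLPS20,SZ26a,SZ26b}, but they also invert matrices of order $N$.

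First order methods of nearly linear cost are known when the constraints concern the diagonal, or small disjoint diagonal blocks, of the matrix variable \cite{AK16,LP20,CL25}. Relative error with an iteration count that does not depend on the size of the data (width independence) is known for positive semidefinite programs whose packing variable is a vector \cite{JY11,ALO16}. The method of Jain and Watrous \cite{JW09} allows matrix variables on both sides, but it depends on the width. A closed form iteration for one partial trace constraint is studied in \cite{RLGJ26}. Problem \eqref{qot} has several overlapping matrix valued constraints, and we know of no earlier $N^{2+o(1)}$ bound for it, even for a fixed additive error.

\subsection{Our contribution}
Let $\lambda$ and $\Lambda$ be the least and the largest of all the eigenvalues of $\rho_1,\ldots,\rho_d$. For $\lambda>0$ define
\begin{equation}\label{defmu}
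\mu=\mu(R)=\begin{cases}\min(n,\Lambda/\lambda)&\text{if }d=2,\\ n&\text{if }d\ge3.\end{cases}
\end{equation}
Thus $1\le\mu\le n$, and $\mu=O(1)$ for two marginals with bounded condition numbers. Throughout, $\delta\in(0,1/2]$ is the accuracy and $\zeta\in(0,1/2]$ is the failure probability. The symbol $\tO$ hides a fixed power of $\log(N/(\lambda\delta\zeta))$, and therefore also powers of $d$. It hides nothing that depends on $C$. We count flops in exact arithmetic, see Appendix \ref{sec:flop}.

\begin{theorem}\label{main}
Let $R\in\rH_{n,++,1}^d$ and $C\in\rH_N$. Assume that we are given $\bV\in\rH_n^d$ with $C\preceq D(\bV)$. There is a randomized algorithm which, with probability at least $1-\zeta$, returns $\rho\in\Gamma(R)$ and $\bU\in\rH_n^d$ such that $D(\bU)\preceq C$ and
\begin{equation}\label{gap}
\ell(\bU)\le\kappa(C,R)\le\tr C\rho\le\ell(\bU)+\delta\big(\ell(\bV)-\kappa(C,R)\big).
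\end{equation}
Furthermore:
\begin{enumerate}[(a)]
\item The algorithm uses $C$ only through $\tO(\mu\delta^{-4})$ products with vectors. It needs $\tO(\mu nN\delta^{-5})$ additional flops.
\item The coupling is returned as $ZZ^*$ plus a tensor product of $d$ positive semidefinite matrices, where $Z$ has $\tO(\mu\delta^{-2})$ columns.
\item If $C$ is given by its entries, the arithmetic complexity is $\tO(\mu N^2\delta^{-5})$ with ordinary matrix multiplication. With the rectangular matrix multiplication of \cite{Uzn26,ABZ26} it is $\tO(N^{2+\xi}\delta^{-5})$ for every fixed $\xi>0$.
\end{enumerate}
\end{theorem}

Three choices of $\bV$ are of interest. If $\|C\|_2\le1$, then $\bV=(I,0,\ldots,0)$ gives a duality gap of at most $2\delta$. If $C\preceq0$, so that we maximize a positive semidefinite gain, then $\bV=0$ gives the relative error $\delta$. Finally, consider a quadratic cost $C=\sum_{l=1}^h(Q_l\otimes I-I\otimes Q_l')^2$ with $Q_l,Q'_l\in\rH_n$, as in \cite{GMP16,DPT21}. Here $\bV=(2\sum_lQ_l^2,\,2\sum_l(Q_l')^2)$ bounds the gap by $2\delta$ times the sum of the second moments, however large $\|C\|_2$ is. The arithmetic complexity is then $\tO(\mu hn^3\delta^{-5})$, to be compared with the exponent $7$ of $n$ in \cite{Fri25}.

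For an additive error no assumption on the marginals is needed.

\begin{corollary}\label{singular}
Let $R\in\rH_{n,+,1}^d$ and $C\in\rH_N$ with $\|C\|_2\le1$. With probability at least $1-\zeta$ one can find $\rho\in\Gamma(R)$ and $\bU$ such that $D(\bU)\preceq C$ and $\tr C\rho-\ell(\bU)\le\delta$. Parts (a)--(c) of Theorem \ref{main} hold with $\mu$ replaced by $n$, and for $d=2$ by $\min(n,1+288n\Lambda\delta^{-2})$. Here $\tO$ hides only a power of $\log(N/(\delta\zeta))$.
\end{corollary}

The method also applies to the noncommutative Grothendieck problem. Call a finite sequence $(U_j)$ of square matrices \emph{admissible} if $\sum_jU_jU_j^*\preceq I$ and $\sum_jU_j^*U_j\preceq I$. For a linear map $\cM$ on $\C^{n\times n}$ let
\[
\opt(\cM)=\max_{U,V\text{ unitary}}|\langle U,\cM V\rangle|,\qquad
\sdp(\cM)=\sup_{(U_j),(V_j)\text{ admissible}}\Big|\sum_j\langle U_j,\cM V_j\rangle\Big|.
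\]
Haagerup's inequality \cite{Haa85} gives $\opt(\cM)\le\sdp(\cM)\le2\opt(\cM)$. Naor, Regev and Vidick \cite{NRV14} turned it into a polynomial time approximation algorithm, whose first step is to solve this semidefinite program. Improving the factor $2$ by a constant is NP-hard \cite{BRS17}.

\begin{theorem}\label{ncg}
There is a randomized algorithm which, with probability at least $1-\zeta$, returns admissible sequences $(U_j),(V_j)$ and a number $v$ such that
\[
(1-\delta)v\le\Big|\sum_j\langle U_j,\cM V_j\rangle\Big|\le\sdp(\cM)\le v .
\]
It applies $\cM$ and $\cM^*$ to $\tO(\delta^{-4})$ matrices and needs $\tO(n^3\delta^{-5})$ additional flops, where $\tO$ hides a power of $\log(n/(\delta\zeta))$. In particular, for fixed $\delta$ it approximates $\opt(\cM)$ within the factor $2/(1-\delta)$ in time nearly linear in the number $n^4$ of entries of $\cM$.
\end{theorem}

The factor $\mu$ in the number of products cannot be avoided in the worst case by an algorithm that returns potentials.

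\begin{proposition}\label{lower}
Let $m\le n$ be a positive multiple of $8$. For $d=2$ let $\rho_1=I/n$ and $\rho_2=\diag(m,1,\ldots,1)/(m+n-1)$, so that $\mu(R)=m$. For $d\ge3$ let $\rho_i=I/n$ for all $i$. Suppose that a randomized algorithm accesses $C$ only through products with vectors, and that for every $C\preceq0$ it returns, with probability at least $1/2$, potentials $\bU$ with $D(\bU)\preceq C$ and $\ell(\bU)\ge\frac32\kappa(C,R)$. Then it uses at least $m/8$ products in the worst case.
\end{proposition}

Our bounds are polynomial in $1/\delta$, so they do not replace interior point methods at very high accuracy. We did not optimize the constants or the logarithmic factors.

The algorithm combines three ingredients. The first is an inverse power relaxation. As in \cite{Fri25}, the potentials enter through an inverse and not through an exponential. However, we invert only the Kronecker sum $D(\bX)$, which is cheap, and we minimize $\tr(D(\bX)^{-1}C)^p$. This reduces the problem to $\tO(1/\delta)$ maximizations of a linear function of $\Psi$ under the constraints $\tr_{\hat i}\Psi\Psi^*\preceq\rho_i$.

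The second ingredient solves such a linear problem within a logarithmic factor by logarithmically many rescalings. A rescaling $L$ is given in closed form by the equation $L(\rho_i+\omega)L=\rho_i$, where $\omega$ is a multiple of the current $i$-th marginal. Without the summand $\rho_i$ this would be a step of operator or tensor scaling \cite{Gur04,BFG18}. With it $L$ is a contraction, so that correcting one marginal cannot spoil another. We then remove the logarithmic factor by matrix multiplicative weights \cite{AK16}. Upgrading a crude approximation by a first order method is an idea from the maximum flow algorithms of \cite{She13,KLOS14}.

The third ingredient is that the rescalings need the marginals only up to a constant fraction of the largest one. By matrix concentration \cite{Tro12}, $\tO(\mu)$ random vectors provide this information.

\subsection{Survey of the contents of the paper}
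Section \ref{sec:norm} introduces a norm that encodes the marginal constraints, and shows how to estimate marginals from random vectors. Section \ref{sec:sink} gives the Sinkhorn type algorithm and removes its logarithmic loss. Section \ref{sec:relax} discusses the inverse power relaxation and proves Theorem \ref{core}, from which all our upper bounds follow. Section \ref{sec:proofs} proves the four results above. Appendix \ref{sec:ineq} states the known inequalities that we use, and Appendix \ref{sec:flop} describes the model of computation.

\section{A norm that encodes the marginals}\label{sec:norm}
In Sections \ref{sec:norm}--\ref{sec:relax} we assume that $\lambda>0$. We write $\bX\succeq0$ or $\bX\succ0$ if every $X_i$ has the corresponding property.

\subsection{The norm and a dual function}
For $\Psi\in\C^{N\times k}$ define
\[
\omega_i(\Psi)=\tr_{\hat i}\Psi\Psi^*,\qquad
\sigma(\Psi)=\bigoplus_{i=1}^d\rho_i^{-1/2}\omega_i(\Psi)\rho_i^{-1/2},\qquad
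\|\Psi\|_R=\|\sigma(\Psi)\|_2^{1/2}.
\]
Thus $\tr X\omega_i(\Psi)=\langle\Psi,X^{[i]}\Psi\rangle$, and $\|\Psi\|_R\le r$ if and only if $\omega_i(\Psi)\preceq r^2\rho_i$ for all $i$. The matrix $\sigma(\Psi)$ has order $dn\le N$. Let $\Psi_{(i)}$ be the $n\times n^{d-1}k$ matrix that has the entries of $\Psi$, with rows indexed by the mode $i$. Then $\omega_i(\Psi)=\Psi_{(i)}\Psi_{(i)}^*$.

\begin{lemma}\label{normlem}
Let $\Psi\in\C^{N\times k}$.
\begin{enumerate}[(a)]
\item $\|\cdot\|_R$ is a norm, and $\|\Psi\|_F\le\|\Psi\|_R\le\lambda^{-1/2}\|\Psi\|_F$. For every matrix $A$ with $k$ rows, $\|\Psi A\|_R\le\|\Psi\|_R\|A\|_2$.
\item If $\bX\succeq0$, $\ell(\bX)=1$ and $D=D(\bX)$, then
\[
\|D^{1/2}\Psi\|_F\le\|\Psi\|_R,\qquad \|D^{1/2}\Psi\|_R\le\lambda^{-1}\|\Psi\|_F .
\]
\item Let $L\in\rH_n$ and $0\preceq L\preceq I$. Then $\omega_i(L^{[i]}\Psi)=L\omega_i(\Psi)L$, and $\omega_j(L^{[i]}\Psi)\preceq\omega_j(\Psi)$ for $j\ne i$. If in addition $L\rho_iL\preceq\rho_i$, then $\|L^{[i]}\Psi\|_R\le\|\Psi\|_R$.
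\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\|\Psi\|_R=\max_i\|\rho_i^{-1/2}\Psi_{(i)}\|_2$, which is a norm and is at most $\lambda^{-1/2}\|\Psi\|_F$. Next, $\|\Psi\|_F^2=\tr\omega_1(\Psi)\le\|\Psi\|_R^2\tr\rho_1$. The last claim follows from $\Psi AA^*\Psi^*\preceq\|A\|_2^2\Psi\Psi^*$.

\noindent(b) First, $\langle\Psi,D\Psi\rangle=\sum_i\tr X_i\omega_i(\Psi)\le\|\Psi\|_R^2\,\ell(\bX)$. Second, $\|D\|_2\le\sum_i\tr X_i\le1/\lambda$, and we apply (a).

\noindent(c) The equality is clear. For $X\succeq0$ and $j\neq i$,
\[
\tr X\omega_j(L^{[i]}\Psi)=\langle\Psi,X^{[j]}(L^2)^{[i]}\Psi\rangle\le\langle\Psi,X^{[j]}\Psi\rangle=\tr X\omega_j(\Psi).
\]
The last claim follows from the first two.
\end{proof}

For $B\in\C^{N\times N}$ and $\bX\succeq0$ define
\begin{equation}\label{deff}
f(B,\bX)=\ell(\bX)+\sup_{Z\in\C^{N\times N}}\big(2\re\langle B,Z\rangle-\langle Z,D(\bX)Z\rangle\big)\in[0,\infty].
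\end{equation}

\begin{lemma}\label{flem}
The function $f$ has the following properties.
\begin{enumerate}[(a)]
\item It is convex in $\bX$, and $f(B+B',\bX+\bX')\le f(B,\bX)+f(B',\bX')$.
\item $f(D(\bX)\Psi,\bX)=\ell(\bX)+\langle\Psi,D(\bX)\Psi\rangle$. In particular, for $\bX\succ0$ we have $f(B,\bX)=\ell(\bX)+\langle B,D(\bX)^{-1}B\rangle$.
\item $f(B,\bX)\ge2\re\langle B,G\rangle$ whenever $\|G\|_R\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) $f$ is a supremum of real linear functions of $(B,\bX)$. (b) Complete the square. (c) Take $Z=G$ and use $\langle G,D(\bX)G\rangle\le\ell(\bX)$.
\end{proof}

\subsection{Estimating the marginals from random vectors}
Fix $\nu\in(0,1/2]$. For $\eta\in(0,1/2]$, an \emph{$\eta$-sketch} is an $N\times k$ matrix $\Omega$ with independent entries, uniform in $\{\pm k^{-1/2}\}$, where
\begin{equation}\label{defk}
k=\big\lceil c_0\,\mu\,\eta^{-2}\log^2(N/(\eta\nu))\big\rceil
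\end{equation}
and $c_0$ is a large absolute constant. Note that $\E\,\Omega\Omega^*=I$ and $\|\Omega\|_2^2\le N$. We say that $\Omega$ is \emph{accurate} for $\Psi\in\C^{N\times N}$ if
\[
\|\sigma(\Psi\Omega)-\sigma(\Psi)\|_2\le\eta\|\Psi\|_R^2,\qquad
\big|\|\Psi\Omega\|_F^2-\|\Psi\|_F^2\big|\le\eta\|\Psi\|_F^2 .
\]

\begin{lemma}\label{sketch}
For a fixed $\Psi$, an $\eta$-sketch is accurate for $\Psi$ with probability at least $1-\nu$.
\end{lemma}
\begin{proof}
Assume that $\|\Psi\|_R=1$, and let $g$ be uniform in $\{\pm1\}^N$. Consider the $d+1\le N$ Rademacher series
\[
Z=\rho_i^{-1/2}(\Psi g)_{(i)}\quad(i\in[d]),\qquad Z=(\Psi g)^*/\|\Psi\|_F .
\]
We claim that each of them satisfies
\begin{equation}\label{var}
\|\E ZZ^*\|_2\le1,\qquad\|\E Z^*Z\|_2\le\mu .
\end{equation}
For the last series both expectations have trace $1$. For the $i$-th series $\E ZZ^*$ is the $i$-th block of $\sigma(\Psi)$. This gives the first bound, and also $\|\E Z^*Z\|_2\le\tr\E ZZ^*\le n$. If $d=2$, then $x_{(i)}^*x_{(i)}=\overline{\omega_{3-i}(x)}$ for $x\in\C^N$. Hence $\E Z^*Z\preceq\lambda^{-1}\overline{\omega_{3-i}(\Psi)}\preceq(\Lambda/\lambda)I$. This proves \eqref{var}.

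Let $Z_1,\ldots,Z_k$ be independent copies of one such $Z$. It suffices to show that $\|k^{-1}\sum_jZ_jZ_j^*-\E ZZ^*\|_2\le\eta$ with probability at least $1-\nu/N$. By \eqref{series}, $\Prob(\|Z\|_2^2>t)\le2Ne^{-t/(2\mu)}$. Put
\[
u=c_1\log(Nk/(\eta\nu)),\qquad b=2\mu u,
\]
where $c_1$ is a large absolute constant. Let $Y_j=Z_jZ_j^*$ if $\|Z_j\|_2^2\le b$, and $Y_j=0$ otherwise. The probability that $Y_j\ne Z_jZ_j^*$ for some $j$ is at most $2Nke^{-u}\le\nu/(2N)$. Integration of the tail bound gives
\[
\|\E ZZ^*-\E Y_1\|_2\le4N\mu(u+1)e^{-u}\le\eta/2 .
\]
Furthermore, $\|Y_j-\E Y_j\|_2\le b$ and $\E(Y_j-\E Y_j)^2\preceq b\,\E Y_j\preceq bI$. By \eqref{bern},
\[
\Prob\Big(\Big\|k^{-1}\sum_jY_j-\E Y_1\Big\|_2\ge\eta/2\Big)\le2Ne^{-k\eta^2/(9b)} .
\]
As $u=O(\log c_0+\log(N/(\eta\nu)))$, the right side is at most $\nu/(2N)$ when $c_0$ is large enough.
\end{proof}

Every sketch below is drawn independently of all earlier ones. So Lemma \ref{sketch} applies to any matrix that is determined by the earlier sketches.

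\section{A quantum Sinkhorn type algorithm in closed form}\label{sec:sink}
In this section we construct approximate converses to part (c) of Lemma \ref{flem}. The $N\times N$ matrices that appear are never formed. Only their products with sketches are computed, as explained in subsection \ref{subsec:cost}.

Fix $\varepsilon\in(0,1/4]$. Let $J$ be the least positive integer with $2^J\varepsilon\ge(2dJ+1)/\lambda$, and put
\begin{equation}\label{param}
K=2dJ,\qquad r_j=2^{J-j}\varepsilon\quad(0\le j\le J).
\end{equation}
Then $J=O(\log(d/(\lambda\varepsilon)))$, $r_0\ge(K+1)/\lambda$ and $r_J=\varepsilon$.

\subsection{The rescaling step}
The matrix $S$ in the next lemma is the geometric mean of $\rho^{-1}$ and $\rho+\omega$.

\begin{lemma}\label{step}
Let $\rho\succ0$ and $\omega\succeq0$ be in $\rH_n$. Define
\begin{equation}\label{defS}
S=S(\rho,\omega)=\rho^{-1/2}\big(\rho^2+\rho^{1/2}\omega\rho^{1/2}\big)^{1/2}\rho^{-1/2},\qquad L=S^{-1}.
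\end{equation}
Then $0\prec L\preceq I$, $L\rho L\preceq L(\rho+\omega)L=\rho$, and $\tr\rho(S-I)\le\frac12\tr\omega$.
\end{lemma}
\begin{proof}
Direct multiplication gives $S\rho S=\rho+\omega$. The square root is operator monotone, so $S\succeq I$. Finally $2(S-I)\preceq S^2-I$, and $\tr\rho(S^2-I)=\tr\omega$.
\end{proof}

\medskip\noindent
\textbf{Sinkhorn type algorithm.} The input is $B\in\C^{N\times N}$.
\begin{itemize}
\item[] Set $\Pi_0=I$, and write $B_j=\Pi_jB$.
\item[] for $j=0,\ldots,J-1$
\item[] \quad draw a $\frac14$-sketch $\Omega$, and set $a_j=\|B_j\Omega\|_F^2/r_j$
\item[] \quad $S_{j,i}=S\big(\rho_i,\ r_{j+1}^{-2}\,\omega_i(B_j\Omega)\big)$ for $i\in[d]$
\item[] \quad $\Pi_{j+1}=(S_{j,1}^{-1}\otimes\cdots\otimes S_{j,d}^{-1})\Pi_j$
\item[] end
\item[] Choose $j_*$ that maximizes $a_j$. Return $\bY=(Y_1,\ldots,Y_d)$ and $G$, where
\[
Y_i=\frac\varepsilon dI+\sum_{j=0}^{J-1}r_{j+1}(S_{j,i}-I),\qquad G=\frac K{r_{j_*}}\,\Pi_{j_*}^*\Pi_{j_*}B .
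\]
\end{itemize}
Note that $\bY\succ0$, and that $G=\Theta B$, where $\Theta$ is a tensor product of $d$ matrices of order $n$.

\begin{lemma}\label{sinklem}
Assume that $\|B\|_R\le r_0$, and that for each $j$ the $j$-th sketch is accurate for $B_j$. Then
\[
\|G\|_R\le K,\qquad f(B,\bY)\le2\re\langle B,G\rangle+2\varepsilon .
\]
\end{lemma}
\begin{proof}
We first show by induction that $\|B_j\|_R\le r_j$. Assume this for some $j<J$. Put $L_i=S_{j,i}^{-1}$, $F_0=B_j$ and $F_i=L_i^{[i]}F_{i-1}$, so that $F_d=B_{j+1}$. As the sketch is accurate and $r_j^2/4=r_{j+1}^2$,
\[
\omega_i(B_j)\preceq r_{j+1}^2\big(\rho_i+r_{j+1}^{-2}\,\omega_i(B_j\Omega)\big).
\]
Part (c) of Lemma \ref{normlem} and Lemma \ref{step} yield
\begin{equation}\label{halve}
\omega_i(B_{j+1})\preceq\omega_i(F_i)\preceq L_i\,\omega_i(B_j)L_i\preceq r_{j+1}^2\rho_i .
\end{equation}
This completes the induction.

Let $\bY^{j,i}$ have $r_{j+1}(S_{j,i}-I)$ in the place $i$, and zeros elsewhere. By Lemma \ref{step},
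\[
\ell(\bY^{j,i})\le\frac{\|B_j\Omega\|_F^2}{2r_{j+1}}=a_j .
\]
Since $F_{i-1}-F_i=D(\bY^{j,i})F_i/r_{j+1}$, part (b) of Lemma \ref{flem} and \eqref{halve} give
\[
f(F_{i-1}-F_i,\bY^{j,i})=\ell(\bY^{j,i})+r_{j+1}^{-2}\langle F_i,D(\bY^{j,i})F_i\rangle\le2\ell(\bY^{j,i})\le2a_j .
\]
For $\bY^J=\frac\varepsilon d(I,\ldots,I)$ we have $f(B_J,\bY^J)=\varepsilon+\|B_J\|_F^2/\varepsilon\le2\varepsilon$. The matrix $B$ is the sum of $B_J$ and of the differences $F_{i-1}-F_i$ over all $i$ and $j$, and $\bY$ is the sum of the corresponding potentials. By subadditivity and the accuracy of the sketch,
\[
f(B,\bY)\le Ka_{j_*}+2\varepsilon\le\frac54\cdot\frac K{r_{j_*}}\|B_{j_*}\|_F^2+2\varepsilon=\frac54\langle B,G\rangle+2\varepsilon .
\]
As $\langle B,G\rangle\ge0$, the second claim follows.

Finally, $\Pi_{j_*}^*$ is a product of the matrices $(S_{j,i}^{-1})^{[i]}$. By Lemma \ref{step} and part (c) of Lemma \ref{normlem}, none of them increases $\|\cdot\|_R$. Hence $\|G\|_R\le K\|B_{j_*}\|_R/r_{j_*}\le K$.
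\end{proof}

\subsection{Removing the logarithmic loss}
Lemma \ref{sinklem} gives $\|G\|_R\le K$ where we would like to have $1$. We correct this by a Frank--Wolfe type averaging, steered by matrix multiplicative weights. Assume that $8K^2N\nu\le\varepsilon$, and put
\[
\alpha=\frac{\varepsilon}{25K^4},\qquad T=\big\lceil800K^4\varepsilon^{-2}\log(2N/\nu)\big\rceil .
\]

\medskip\noindent
\textbf{Averaging algorithm.} The input is $W\in\C^{N\times N}$.
\begin{itemize}
\item[] Set $\Psi_0=0$.
\item[] for $t=1,\ldots,T$
\item[] \quad $\pi_t=\bigoplus_i\pi_{t,i}=\exp(\alpha\sum_{l<t}H_l)\big/\tr\exp(\alpha\sum_{l<t}H_l)\in\rH_{dn}$
\item[] \quad $\bP_t=(\rho_i^{-1/2}\pi_{t,i}\rho_i^{-1/2})_{i\in[d]}$ and $D_t=D(\bP_t)$
\item[] \quad apply the Sinkhorn type algorithm to $W-D_t\Psi_{t-1}$ to obtain $\bY_t,G_t$
\item[] \quad $\Psi_t=\frac{t-1}t\Psi_{t-1}+\frac1tG_t$
\item[] \quad draw a $\frac14$-sketch $\Omega_t$, and set $H_t=\sigma(G_t\Omega_t)-\frac{t-1}t\sigma((G_t-\Psi_{t-1})\Omega_t)$
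\item[] end
\item[] Return $\Psi=\Psi_T$ and $\bX'=\frac1T\sum_t(\bP_t+\bY_t)\succ0$.
\end{itemize}

Expanding the squares shows that
\begin{equation}\label{barH}
\bar H_t:=\sigma(G_t)-\tfrac{t-1}t\sigma(G_t-\Psi_{t-1})=t\sigma(\Psi_t)-(t-1)\sigma(\Psi_{t-1}).
\end{equation}
Thus $\frac1T\sum_tH_t$ estimates $\sigma(\Psi_T)$. This estimator is of the recursive momentum type \cite{CO19}.

\begin{lemma}\label{avlem}
Assume that $\|W\|_R\le1/\lambda$. Then, with probability at least $1-(T(J+2)+2)\nu$,
\begin{equation}\label{avineq}
f(W,\bX')\le1+2\re\langle W,\Psi\rangle-\|\Psi\|_R^2+9\varepsilon .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that all sketches in the calls of the Sinkhorn type algorithm are accurate as in Lemma \ref{sinklem}, and that each $\Omega_t$ is accurate for $G_t$ and for $G_t-\Psi_{t-1}$. It fails with probability at most $T(J+2)\nu$. Observe that
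\begin{equation}\label{piP}
\ell(\bP_t)=\tr\pi_t=1,\qquad\tr\pi_t\sigma(Z)=\langle Z,D_tZ\rangle\quad\text{for all }Z .
\end{equation}

\emph{Step 1: bounds on the iterates.} Assume $\mathcal E$. If $\|\Psi_{t-1}\|_R\le K$, the two inequalities in part (b) of Lemma \ref{normlem} give $\|D_t\Psi_{t-1}\|_R\le K/\lambda$. Hence $\|W-D_t\Psi_{t-1}\|_R\le r_0$, and Lemma \ref{sinklem} applies. It gives $\|G_t\|_R\le K$, and so $\|\Psi_t\|_R\le K$. By induction this holds for all $t$. The matrix $H_t$ is then a difference of two positive semidefinite matrices of norm at most $\frac54(2K)^2$. Thus $\|H_t\|_2\le5K^2$.

\emph{Step 2: the dual value.} Assume $\mathcal E$, and let $v_t=\langle\Psi_{t-1},D_t\Psi_{t-1}\rangle$. Write $W=D_t\Psi_{t-1}+(W-D_t\Psi_{t-1})$. Lemmas \ref{flem} and \ref{sinklem} yield
\[
f(W,\bP_t+\bY_t)\le1+v_t+2\re\langle W-D_t\Psi_{t-1},G_t\rangle+2\varepsilon .
\]
On the other hand, by \eqref{barH} and \eqref{piP},
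\[
\tr\pi_t\bar H_t=2\re\langle D_t\Psi_{t-1},G_t\rangle-v_t+\tfrac1t\|D_t^{1/2}(G_t-\Psi_{t-1})\|_F^2 ,
\]
and the last term is at most $4K^2/t$. Hence
\[
f(W,\bP_t+\bY_t)\le1+2\re\langle W,G_t\rangle-\tr\pi_t\bar H_t+4K^2/t+2\varepsilon .
\]
We average over $t$. Note that $\Psi=\frac1T\sum_tG_t$ and $\frac1T\sum_t4K^2/t\le8K^2/\sqrt T\le\varepsilon$. The convexity of $f$ gives
\begin{equation}\label{av1}
f(W,\bX')\le1+2\re\langle W,\Psi\rangle-\frac1T\sum_t\tr\pi_t\bar H_t+3\varepsilon .
\end{equation}

\emph{Step 3: the regret bound.} This step is standard \cite{AK16}. Assume $\mathcal E$, and let $z_t=\tr\exp(\alpha\sum_{l\le t}H_l)$. As $\|\alpha H_t\|_2\le1$, the Golden--Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
z_t\le z_{t-1}\tr\pi_te^{\alpha H_t}\le z_{t-1}\exp(\alpha\tr\pi_tH_t+25\alpha^2K^4).
\]
Since $z_0=dn$ and $\log(dn)\le\alpha\varepsilon T$, we deduce
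\begin{equation}\label{av2}
\lambda_{\max}\Big(\frac1T\sum_tH_t\Big)\le\frac1T\sum_t\tr\pi_tH_t+2\varepsilon .
\end{equation}

\emph{Step 4: concentration.} In this step we do not condition on $\mathcal E$. Let $\cF_t$ be generated by all sketches drawn before $\Omega_t$. Then $\pi_t$, $G_t$ and $\Psi_{t-1}$ are $\cF_t$-measurable, and $\E(H_t\mid\cF_t)=\bar H_t$. Let $\mathcal G_t\in\cF_t$ be the event that $\|G_l\|_R\le K$ for all $l\le t$. Put $H_t'=H_t$ if $\mathcal G_t$ holds and $\|H_t\|_2\le5K^2$, and $H_t'=0$ otherwise.

On $\mathcal G_t$ we always have $\|H_t\|_2\le4K^2N$, by part (a) of Lemma \ref{normlem}. Also on $\mathcal G_t$, Lemma \ref{sketch} gives $\Prob(H_t'\ne H_t\mid\cF_t)\le2\nu$. Therefore
\[
\|\E(H_t'\mid\cF_t)-\bar H_t\|_2\le8K^2N\nu\le\varepsilon\quad\text{on }\mathcal G_t .
\]
The matrices $\Xi_t=H_t'-\E(H_t'\mid\cF_t)$ and the numbers $\tr\pi_t\Xi_t$ are martingale differences of norm at most $10K^2$. By \eqref{azuma} and the choice of $T$, with probability at least $1-2\nu$ both $\|\sum_t\Xi_t\|_2$ and $|\sum_t\tr\pi_t\Xi_t|$ are at most $\varepsilon T$. By Step 1, on $\mathcal E$ every $\mathcal G_t$ holds and $H'_t=H_t$. So, with the probability stated in the lemma, $\mathcal E$ holds and
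\begin{equation}\label{av3}
\Big\|\frac1T\sum_t(H_t-\bar H_t)\Big\|_2\le2\varepsilon,\qquad\Big|\frac1T\sum_t\tr\pi_t(H_t-\bar H_t)\Big|\le2\varepsilon .
\end{equation}

By \eqref{barH}, $\frac1T\sum_t\bar H_t=\sigma(\Psi)$. Hence \eqref{av2} and \eqref{av3} give $\frac1T\sum_t\tr\pi_t\bar H_t\ge\|\Psi\|_R^2-6\varepsilon$. Substitute this in \eqref{av1}.
\end{proof}

\section{An inverse power relaxation}\label{sec:relax}
In this section we solve a two sided version of the dual transport problem. For $C\in\rH_N$ let
\begin{equation}\label{defgamma}
\gamma=\gamma(C,R)=\inf\{\ell(\bX):\ \bX\succ0,\ -D(\bX)\preceq C\preceq D(\bX)\}.
\end{equation}
The two sided constraint says that $\|D(\bX)^{-1/2}CD(\bX)^{-1/2}\|_2\le1$. So part (b) of Lemma \ref{normlem} gives
\begin{equation}\label{weak2}
|\langle\Phi_1,C\Phi_2\rangle|\le\gamma\,\|\Phi_1\|_R\|\Phi_2\|_R,\qquad\Phi_1,\Phi_2\in\C^{N\times k}.
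\end{equation}
In particular $\gamma>0$ if $C\ne0$.

\begin{theorem}\label{core}
Let $R\in\rH_{n,++,1}^d$ and $C\in\rH_N$. There is a randomized algorithm which, with probability at least $1-\zeta$, returns $\bX\succeq0$ and $\Phi_1,\Phi_2\in\C^{N\times k}$, where $k=\tO(\mu\delta^{-2})$, such that
\begin{equation}\label{coreeq}
\begin{aligned}
&-D(\bX)\preceq C\preceq D(\bX),\qquad\|\Phi_1\|_R\le1,\quad\|\Phi_2\|_R\le1,\\
&\re\langle\Phi_1,C\Phi_2\rangle\ge(1-\delta)\ell(\bX).
\end{aligned}
\end{equation}
It multiplies $C$ by $\tO(\delta^{-4})$ matrices with at most $\lceil\mu\rceil$ columns each, and it needs $\tO(\mu nN\delta^{-5})$ additional flops.
\end{theorem}

\subsection{A majorization inequality}
For a positive even integer $p$ and $\bX\succ0$ define
\[
M(\bX)=D(\bX)^{-1/2}CD(\bX)^{-1/2},\qquad s(\bX)=\big(\tr M(\bX)^p\big)^{1/p}.
\]
The relaxation of \eqref{defgamma} is to minimize $s(\bX)$ subject to $\ell(\bX)=1$.

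\begin{lemma}\label{mm}
Let $\bX\succ0$, $D=D(\bX)$ and $M=M(\bX)$.
\begin{enumerate}[(a)]
\item If $\ell(\bX)=1$, then $\gamma\le\|M\|_2\le s(\bX)$.
\item The potentials $\bX_0=\frac1{dn}(\rho_1^{-1},\ldots,\rho_d^{-1})$ satisfy $\ell(\bX_0)=1$ and $s(\bX_0)\le dnN^{1/p}\gamma$.
\item Let $\bY\succ0$ and $\bX_+=(1-\frac1p)\bX+\frac1p\bY$. Then
\[
s(\bX_+)^p\le\big\langle D^{1/2}M^{p/2},\,D(\bY)^{-1}D^{1/2}M^{p/2}\big\rangle .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For every $t>\|M\|_2$ the potentials $t\bX$ are feasible in \eqref{defgamma}.

\noindent(b) Let $\bY$ be feasible in \eqref{defgamma}. The positive matrix $\rho_i^{1/2}Y_i\rho_i^{1/2}$ has trace at most $\ell(\bY)$, so $Y_i\preceq\ell(\bY)\rho_i^{-1}$. Thus $\pm C\preceq dn\,\ell(\bY)D(\bX_0)$, and $\|M(\bX_0)\|_2\le dn\gamma$.

\noindent(c) Let $F=D^{-1/2}D(\bY)D^{-1/2}$ and $E=(I+\frac1p(F-I))^{-1}$. Then $D(\bX_+)^{-1}C=D^{-1/2}EMD^{1/2}$, so $M(\bX_+)$ is similar to $EM$. Bernoulli's inequality $(1+\frac{x-1}p)^p\ge x$, applied to the eigenvalues of $F$, gives $E^p\preceq F^{-1}$. By \eqref{weyl} and \eqref{lt},
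\[
s(\bX_+)^p=\tr(EM)^p\le\tr(EM^2E)^{p/2}\le\tr E^pM^p\le\tr F^{-1}M^p .
\]
The last trace is the right side of the claimed inequality.
\end{proof}

\subsection{The algorithm and its convergence}
Choose
\begin{equation}\label{param2}
\varepsilon=\delta/500,\qquad p=2\lceil\varepsilon^{-1}\log(2N)\rceil,\qquad\nu=(\lambda\delta\zeta/N)^{c},
\end{equation}
where $c$ is a large absolute constant. Then $8K^2N\nu\le\varepsilon$, as required in Section \ref{sec:sink}.

\medskip\noindent
\textbf{Main algorithm.} Start with $\bX=\bX_0$, and repeat the following steps.
\begin{enumerate}[(1)]
\item Let $D=D(\bX)$ and $M=M(\bX)$. Draw an $\varepsilon$-sketch $\Omega$, and set
\[
\tilde s=\big(\|M^{p/2}\Omega\|_F^2/(1-\varepsilon)\big)^{1/p}.
\]
If $\tilde s=0$, return zeros. Otherwise let $A=M/\tilde s$ and $W=D^{1/2}A^{p/2}$.
\item Apply the averaging algorithm to $W$ to obtain $\Psi$ and $\bX'$.
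\item Draw an $\varepsilon$-sketch $\Omega'$, and compute $\Phi_1=\Psi\Omega'$ and $\Phi_2=\Psi A\Omega'$. If
\begin{equation}\label{test}
\re\langle\Phi_1,C\Phi_2\rangle>(1-\delta)\tilde s\,\|\Phi_1\|_R\|\Phi_2\|_R,
\end{equation}
return $\tilde s\bX$, $\Phi_1/\|\Phi_1\|_R$ and $\Phi_2/\|\Phi_2\|_R$.
\item Replace $\bX$ by $\bX_+=(1-\frac1p)\bX+\frac1p\bX'/\ell(\bX')$.
\end{enumerate}

The conditions $\bX\succ0$ and $\ell(\bX)=1$ are preserved. If $C=0$, the algorithm returns zeros, which satisfy \eqref{coreeq}. From now on let $C\neq0$. Put $Z=D^{1/2}\Psi$. We call an iteration \emph{good} if $\Omega$ is accurate for $M^{p/2}$, inequality \eqref{avineq} holds in step (2), and $\Omega'$ is accurate for the four matrices $\Psi$, $\Psi A$ and $Z\pm AZA$.

Let $s=s(\bX)>0$. If $\Omega$ is accurate for $M^{p/2}$, then
\begin{equation}\label{stilde}
s^p\le\tilde s^p\le\frac{1+\varepsilon}{1-\varepsilon}s^p\le e^{3\varepsilon}s^p,\qquad\|A\|_2\le1,\qquad\tfrac12\le\tr A^p\le1 .
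\end{equation}
In that case $\|W\|_R\le1/\lambda$ by part (b) of Lemma \ref{normlem}, so Lemma \ref{avlem} applies. Hence, given the past, an iteration is good with probability at least $1-(T(J+2)+7)\nu$.

\begin{lemma}\label{progress}
Consider a good iteration.
\begin{enumerate}[(a)]
\item If \eqref{test} holds, then the output satisfies \eqref{coreeq}.
\item If \eqref{test} fails, then $s(\bX_+)^p\le e^{-\theta/32}s^p$, where $\theta=\max(\delta,1-\gamma/s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) As $\|A\|_2\le1$, we have $\pm C\preceq D(\tilde s\bX)$. Also $\ell(\tilde s\bX)=\tilde s$, and the strict inequality \eqref{test} forces $\Phi_1,\Phi_2\neq0$.

\noindent(b) Let $r=\|\Psi\|_R$ and $\Delta=1-2\re\langle W,\Psi\rangle+r^2$. We show that $\Delta$ bounds the progress from below, and that \eqref{test} holds when $\Delta$ is small.

By \eqref{avineq}, $0\le f(W,\bX')/2\le1+(9\varepsilon-\Delta)/2$. Apply part (c) of Lemma \ref{mm} with $\bY=\bX'/\ell(\bX')$, then the inequality between the geometric and arithmetic means, and then \eqref{stilde}:
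\begin{equation}\label{dec}
s(\bX_+)^p\le\tilde s^p\,\ell(\bX')\langle W,D(\bX')^{-1}W\rangle\le\tilde s^p\Big(\frac{f(W,\bX')}2\Big)^2\le s^pe^{12\varepsilon-\Delta}.
\end{equation}

We have $\langle W,\Psi\rangle=\langle A^{p/2},Z\rangle$, $\|A^{p/2}\|_F\le1$ and $\|Z\|_F\le r$. Therefore
\begin{equation}\label{Delta}
\Delta\ge(1-r)^2,\qquad\Delta\ge\|Z-A^{p/2}\|_F^2+\big(r^2-\|Z\|_F^2\big).
\end{equation}
The map $Y\mapsto AYA$ is a self-adjoint contraction of $\C^{N\times N}$. So the quadratic form $Q(Y)=\langle Y,Y-AYA\rangle$ satisfies $0\le Q(Y)\le2\|Y\|_F^2$. By the power mean inequality, \eqref{param2} and \eqref{stilde},
\[
\tr A^{p+2}\ge(\tr A^p/N)^{2/p}\tr A^p\ge(2N)^{-2/p}\tr A^p\ge(1-\varepsilon)\tr A^p .
\]
Thus $Q(A^{p/2})\le\varepsilon$, and
\[
Q(Z)\le2Q(A^{p/2})+2Q(Z-A^{p/2})\le2\varepsilon+4\|Z-A^{p/2}\|_F^2 .
\]
Together with \eqref{Delta} this gives
\[
\langle Z,AZA\rangle=\|Z\|_F^2-Q(Z)\ge r^2-4\Delta-2\varepsilon .
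\]
Next, $\langle\Phi_1,C\Phi_2\rangle=\tilde s\langle Z\Omega',AZA\Omega'\rangle$. The sketch $\Omega'$ is accurate for $Z\pm AZA$, so polarization shows that $\re\langle Z\Omega',AZA\Omega'\rangle$ differs from $\langle Z,AZA\rangle$ by at most $\varepsilon r^2$. Hence
\begin{equation}\label{low}
\re\langle\Phi_1,C\Phi_2\rangle\ge\tilde s\big((1-\varepsilon)r^2-4\Delta-2\varepsilon\big).
\end{equation}
As $\|\Psi A\|_R\le r$, accuracy also gives $\|\Phi_1\|_R\|\Phi_2\|_R\le(1+\varepsilon)r^2$. The failure of \eqref{test}, inequality \eqref{weak2} and $s\le\tilde s$ imply
\begin{equation}\label{up}
\re\langle\Phi_1,C\Phi_2\rangle\le(1-\theta)\tilde s\,\|\Phi_1\|_R\|\Phi_2\|_R\le\tilde s(1-\theta+\varepsilon)r^2 .
\end{equation}
Comparing \eqref{low} and \eqref{up}, we obtain $4\Delta\ge(\theta-2\varepsilon)r^2-2\varepsilon$. If $r\ge1/2$, then $\Delta\ge\theta/16-\varepsilon$. If $r<1/2$, the same bound holds, because $\Delta\ge1/4$ by \eqref{Delta} and $\theta\le1$. As $\varepsilon\le\theta/500$, it follows that $\Delta-12\varepsilon\ge\theta/32$. Now use \eqref{dec}.
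\end{proof}

\subsection{Arithmetic complexity}\label{subsec:cost}
\begin{proof}[Proof of Theorem \ref{core}]
Let $y=\log(s(\bX)/\gamma)$ and $y_0=\log(2dn)$. By Lemma \ref{mm}, always $y\ge0$, and initially $y\le y_0$. As long as the iterations are good, $y$ decreases and
\[
\theta\ge\max\Big(\delta,\frac y{1+y}\Big)\ge\frac{y+\delta}{2(1+y_0)} .
\]
By Lemma \ref{progress}, each execution of step (4) then multiplies $y+\delta$ by at most $1-1/(64p(1+y_0))$. Since $y+\delta\ge\delta$, a run of good iterations ends with a correct output after at most
\[
I_{\max}=1+\big\lceil64p(1+y_0)\log(1+y_0/\delta)\big\rceil=\tO(\delta^{-1})
\]
iterations. We stop the algorithm after $I_{\max}$ iterations in any case. It fails with probability at most $I_{\max}(T(J+2)+7)\nu$. The coefficient of $\nu$ is bounded by a fixed polynomial in $1/\delta$ and $\log(1/\nu)$. So this probability is at most $\zeta$ if $c$ in \eqref{param2} is large enough.

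We now count flops. A \emph{mode product} is the multiplication of a vector in $\C^N$ by a matrix $X^{[i]}$. It costs $O(nN)$ flops. Computing $\omega_i$ of a given matrix also costs $O(nN)$ flops per column. If the unitary matrix $Q_i$ diagonalizes $X_i$, then $\otimes_iQ_i$ diagonalizes $D(\bX)$. So $D^{\pm1/2}$ is applied to a vector by $2d$ mode products and a diagonal scaling.

Let $g$ be a column of a sketch. The vectors $M^{p/2}g$, $Wg$ and $WAg$ need $O(p)$ products with $C$ and $O(dp)$ mode products. In the averaging algorithm we store the potentials $\bP_t$, and the $d$ tensor factors of the matrix $\Theta_t$ for which $G_t=\Theta_t(W-D_t\Psi_{t-1})$. Starting from $Wg$, the recursion
\[
G_lg=\Theta_l(Wg-D_l\Psi_{l-1}g),\qquad\Psi_lg=\tfrac{l-1}l\Psi_{l-1}g+\tfrac1lG_lg
\]
gives all the vectors needed up to time $t$ with $O(dt)$ mode products. The same holds with $Ag$ in place of $g$. Each $\Pi_j$ is a tensor product and costs $d$ more mode products. Hence one column of any sketch costs $\tO(\delta^{-1})$ products with $C$ and $\tO(nN\delta^{-2})$ flops, including its part in the test \eqref{test}.

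One iteration draws $T(J+1)=\tO(\delta^{-2})$ sketches with $\tO(\mu)$ columns, and two sketches with $\tO(\mu\delta^{-2})$ columns. So the whole run uses $\tO(\mu\delta^{-3})$ columns. This gives $\tO(\mu\delta^{-4})$ products with $C$ and $\tO(\mu nN\delta^{-5})$ flops. The columns of one sketch are processed together, and every sketch has at least $\mu$ columns. Therefore the products with $C$ can be grouped as claimed. Finally, there are $\tO(\delta^{-3})$ products and spectral decompositions of matrices of order $n$. Their cost is dominated by the above, as $n^3\le nN$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Quantum optimal transport}
The next lemma is the quantum form of the last step of the rounding in \cite{AWR17}. It allows singular marginals.

\begin{lemma}\label{complete}
Let $R\in\rH_{n,+,1}^d$, $C'=D(\bV)-C\succeq0$ and $C'\preceq D(\bX)$. Assume that $Z\in\C^{N\times k}$ satisfies $\omega_i(Z)\preceq\rho_i$ for $i\in[d]$. Put $\tau=1-\|Z\|_F^2$ and
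\[
\rho=ZZ^*+\tau^{1-d}\bigotimes_{i=1}^d\big(\rho_i-\omega_i(Z)\big),\qquad\bU=\bV-\bX,
\]
where the tensor product is omitted if $\tau=0$. Then $\rho\in\Gamma(R)$, $D(\bU)\preceq C$, and
\[
\tr C\rho-\ell(\bU)\le\ell(\bX)-\langle Z,C'Z\rangle,\qquad\langle Z,C'Z\rangle\le\ell(\bV)-\kappa(C,R).
\]
\end{lemma}
\begin{proof}
Each $\rho_i-\omega_i(Z)$ is positive semidefinite and has trace $\tau$. Hence $\rho\in\Gamma(R)$. Next, $C-D(\bU)=D(\bX)-C'\succeq0$. Both inequalities follow from $\langle Z,C'Z\rangle\le\tr C'\rho=\ell(\bV)-\tr C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{core} to $C'=D(\bV)-C\succeq0$ with the accuracy $\delta/2$, and put $Z=(\Phi_1+\Phi_2)/2$. Then $\|Z\|_R\le1$, and
\begin{equation}\label{mid}
\langle Z,C'Z\rangle=\re\langle\Phi_1,C'\Phi_2\rangle+\tfrac14\langle\Phi_1-\Phi_2,C'(\Phi_1-\Phi_2)\rangle\ge(1-\delta/2)\ell(\bX).
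\end{equation}
Thus $\ell(\bX)-\langle Z,C'Z\rangle\le\delta\langle Z,C'Z\rangle$. Lemma \ref{complete} and \eqref{weak} give \eqref{gap} and (b).

A product with $C'$ is a product with $C$ and $d$ mode products. This proves (a) and the first bound in (c). For the second bound, observe that $C$ is multiplied by $\tO(\delta^{-4})$ matrices with at most $n\le N^{1/2}$ columns. Each such product costs $O(N^{2+\xi})$ flops, see Appendix \ref{sec:flop}. The remaining work is $\tO(N^2\delta^{-5})$, because $\mu n\le N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{singular}]
Let $u=\delta^2/(144d)$ and $\rho_i'=(\rho_i+uI/n)/(1+u)$. Denote by $\ell'$ the function $\ell$ for $R'=(\rho_1',\ldots,\rho_d')$. The eigenvalues of the $\rho_i'$ are at least $u/(2n)$, and the ratio of any two of them is at most $1+n\Lambda/u$. So the algorithm for $R'$ has the claimed complexity.

Let $\bV=(I,0,\ldots,0)$ and $C'=I-C$, so that $0\preceq C'\preceq2I$. Apply Theorem \ref{core} to $C'$ and $R'$ with the accuracy $\delta/12$. As in \eqref{mid} we obtain $\bX\succeq0$ and $Z'$ such that
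\[
C'\preceq D(\bX),\qquad\omega_i(Z')\preceq\rho_i',\qquad(1-\delta/12)\ell'(\bX)\le\langle Z',C'Z'\rangle\le2 .
\]
In particular $\ell'(\bX)\le4$. Also $\ell(\bX)\le(1+u)\ell'(\bX)$.

Put $L_i=\rho_i^{1/2}(\rho_i+uI/n)^{-1/2}$ and $Z=(\otimes_iL_i)Z'$. The first two claims in part (c) of Lemma \ref{normlem} do not involve $R$, and they give $\omega_i(Z)\preceq L_i\rho_i'L_i\preceq\rho_i$. For $x_i\in[0,1]$ we have $(1-\prod_ix_i)^2\le1-\prod_ix_i^2\le\sum_i(1-x_i^2)$. As the matrices $L_i^{[i]}$ commute,
\[
\|Z'-Z\|_F^2\le\sum_i\tr(I-L_i^2)\rho_i'\le du .
\]
Since $\|Z\|_F,\|Z'\|_F\le1$, it follows that $\langle Z,C'Z\rangle\ge\langle Z',C'Z'\rangle-4\sqrt{du}$. Therefore
\[
\ell(\bX)-\langle Z,C'Z\rangle\le4(u+\delta/12)+4\sqrt{du}\le\delta .
\]
Now apply Lemma \ref{complete}.
\end{proof}

\subsection{The noncommutative Grothendieck problem}
\begin{proof}[Proof of Theorem \ref{ncg}]
Take $d=2$, modes of dimension $2n$, and $\rho_1=\rho_2=I/(2n)$. Then $\mu=1$. Identify a vector in $\C^{2n}\otimes\C^{2n}$ with a matrix $Y$ of order $2n$, and denote its two diagonal blocks of order $n$ by $Y^{11},Y^{22}$. Define a Hermitian $C$ by
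\[
\langle Y,CY'\rangle=\langle Y^{11},\cM (Y')^{22}\rangle+\langle Y^{22},\cM^*(Y')^{11}\rangle .
\]
A product with $C$ is one application of $\cM$ and one of $\cM^*$. The condition $\|\Phi\|_R\le1$ means that the columns of $\sqrt{2n}\,\Phi$ form an admissible sequence. Let $\bX,\Phi_1,\Phi_2$ be given by Theorem \ref{core}, and put $v=n\ell(\bX)$.

Let $(U_j),(V_j)$ be admissible. After a change of phase, $\sum_j\langle U_j,\cM V_j\rangle\ge0$. The matrix $\Phi$ with the columns $(2n)^{-1/2}(U_j\oplus V_j)$ has $\|\Phi\|_R\le1$, and
\[
\frac1n\sum_j\langle U_j,\cM V_j\rangle=\langle\Phi,C\Phi\rangle\le\langle\Phi,D(\bX)\Phi\rangle\le\ell(\bX).
\]
Hence $\sdp(\cM)\le v$.

Conversely, let $Y_j$ and $Y_j'$ be the columns of $\sqrt{2n}\,\Phi_1$ and $\sqrt{2n}\,\Phi_2$. The diagonal blocks of an admissible sequence form admissible sequences. By \eqref{coreeq},
\[
\re\sum_j\langle Y_j^{11},\cM(Y_j')^{22}\rangle+\re\sum_j\langle(Y_j')^{11},\cM Y_j^{22}\rangle=2n\re\langle\Phi_1,C\Phi_2\rangle\ge2(1-\delta)v .
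\]
We compute the two sums and return the pair of sequences that gives the larger real part.
\end{proof}

\subsection{A lower bound on the number of products}
The proof uses a unitary invariance argument that is standard for matrix-vector lower bounds, see for example \cite{BHSW20}.

\begin{proof}[Proof of Proposition \ref{lower}]
Let $e_1,\ldots,e_n$ be the standard basis of $\C^n$. Put $w=e_1$ if $d=2$, and $w=n^{-1/2}\sum_je_j^{\otimes(d-1)}$ if $d\ge3$. Let $h=m/8$, and let $P$ be the orthogonal projection on a uniformly random $h$-dimensional subspace of $\C^m\subseteq\C^n$. Take $C=-P\otimes ww^*$. The potentials $(-P,0,\ldots,0)$ show that $\kappa(C,R)\ge-h/n$.

Given the output $\bU$, let $\bX$ be obtained from $-\bU$ by adding multiples of $I$ with sum zero, so that $\lambda_{\min}(X_i)=0$ for $i\ge2$. Suppose that the output is correct. Then $D(\bX)\succeq P\otimes ww^*\succeq0$, so $\bX\succeq0$, and $\ell(\bX)\le3h/(2n)$. Compression to $\C^n\otimes w$ gives $X_1+yI\succeq P$, where $y=e_1^*X_2e_1$ for $d=2$ and $y=\sum_{i\ge2}\tr X_i/n$ for $d\ge3$. In both cases $y\le(2n/m)\ell(\bX)\le3/8$. Thus a correct output satisfies
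\begin{equation}\label{nec}
X_1\succeq0,\qquad\tr X_1\le3m/16,\qquad X_1+\tfrac38I\succeq P .
\end{equation}

Assume that the algorithm uses at most $q<h$ products, and fix its random choices. Each product is determined by $Px$ for one vector $x\in\C^m$ known to the algorithm. Let $E$ be the span of all these vectors $x$ and $Px$. Then $\dim E\le2q$, and $E$ is invariant under $P$. The restriction of $P$ to $E$ is known and has rank at most $q$. Let $P'$ be the part of $P$ that acts on $E^\perp\cap\C^m$. Its rank $h'\ge h-q\ge1$ is known. By induction on the number of products, the distribution of $P'$ given the answers is invariant under the unitary group of $E^\perp\cap\C^m$.

The matrix $X_1$ is a function of the answers. If it satisfies the first two conditions in \eqref{nec}, then the conditional expectation of $\tr X_1P'$ is at most
\[
\frac{h'}{m-2q}\cdot\frac{3m}{16}\le\frac{h'}4 .
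\]
The third condition implies $\tr X_1P'\ge5h'/8$. By Markov's inequality, the output is correct with probability at most $2/5<1/2$. This contradicts the assumption on the algorithm.
\end{proof}

\appendix
\section{Matrix inequalities}\label{sec:ineq}
We use the following facts from \cite{Bha97}. The square root is operator monotone. For Hermitian $A,B$ the Golden--Thompson inequality $\tr e^{A+B}\le\tr e^Ae^B$ holds. For a square matrix $F$, positive semidefinite $E,P$ and a positive integer $m$, the inequalities of Weyl and of Lieb and Thirring give
\begin{align}
|\tr F^{2m}|&\le\tr(FF^*)^m,\label{weyl}\\
\tr(EPE)^m&\le\tr E^{2m}P^m.\label{lt}
\end{align}

We also use Theorems 1.5, 1.4 and 7.1 of \cite{Tro12}, in this order. All matrices below have at most $N$ rows and columns, and $t>0$. If $Z=\sum_lg_lA_l$, with fixed matrices $A_l$ and independent uniform signs $g_l$, and $\max(\|\E ZZ^*\|_2,\|\E Z^*Z\|_2)\le v$, then
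\begin{equation}\label{series}
\Prob(\|Z\|_2\ge t)\le2Ne^{-t^2/(2v)}.
\end{equation}
If $Y_j$ are independent Hermitian matrices with $\E Y_j=0$, $\|Y_j\|_2\le b$ and $\|\sum_j\E Y_j^2\|_2\le v$, then
\begin{equation}\label{bern}
\Prob\Big(\Big\|\sum_jY_j\Big\|_2\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\end{equation}
If $\Xi_1,\ldots,\Xi_T$ are Hermitian martingale differences with $\|\Xi_l\|_2\le b$, then
\begin{equation}\label{azuma}
\Prob\Big(\Big\|\sum_l\Xi_l\Big\|_2\ge t\Big)\le2Ne^{-t^2/(8Tb^2)}.
\end{equation}

\section{Counting flops}\label{sec:flop}
Like \cite{Fri25}, we count arithmetic operations, and we make no claim about bit complexity. A comparison, a scalar root or exponential, and a random sign each count as one flop. Following \cite{GV96}, the spectral decomposition of a Hermitian matrix of order $n$ is counted as $O(n^3)$ flops. Only matrices of the order of a single mode are ever decomposed.

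Fast matrix multiplication enters only in the second bound in part (c) of Theorem \ref{main}, and in the same bound in Corollary \ref{singular}. There we use the following result of the recent preprints \cite{Uzn26,ABZ26}, which build on \cite{OAI26}: for each fixed $\xi>0$, the product of complex matrices of sizes $N\times N$ and $N\times\lceil N^{1/2}\rceil$ can be computed in $O(N^{2+\xi})$ flops. For $d\ge4$ the earlier result of \cite{VXXZ24}, with $N^{0.32}$ in place of $N^{1/2}$, is enough.

\end{document}
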